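# Thresholded non-negative least squares on fixed incoherent designs: the exact recovery threshold for random supports

Claude

*Autonomous unpublished manuscript*

## Abstract

Slawski and Hein showed that thresholding the non-negative least squares (NNLS) estimator can recover a sparse support, but their signal condition can exceed the noise level by a factor of the order of the sparsity $s$. We remove this factor and find the best constant for fixed designs whose Gram matrix has constant row sums and whose centred columns have inverse polylogarithmic coherence. The noise is Gaussian, the support is uniformly random, and the positive amplitudes are arbitrary. Let $\rho$ be the mean correlation and $d$ a spectral effective dimension. Up to logarithmic factors, we require $s+1/\rho\le d^{3/4}$, or $s+1/\rho\le d$ if the design has a transitive symmetry. The sup-norm error of NNLS is then at most $(1+o(1))\sigma(\sqrt{2\log p}+\sqrt{2\log s})/\sqrt{n(1-\rho)}$. Thresholding recovers the support when all amplitudes exceed this level, and no estimator does so for equal amplitudes a fixed fraction below it. The exponent $3/4$ cannot be improved. Explicit 0/1 designs are covered up to $s=n/\mathrm{polylog}(p)$.

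## 1 Introduction

We observe
$$y=X\beta^*+\varepsilon, \tag{1}$$
where $X\in\mathbb R^{n\times p}$ and $\beta^*\succeq0$ has support $S$ of size $s$ and smallest positive entry $\beta_{\min}$. An NNLS estimator $\widehat\beta$ solves
$$\min_{\beta\succeq0}\|y-X\beta\|^2. \tag{2}$$
Setting its entries of size at most $\lambda$ to zero gives $\widehat\beta(\lambda)$, with support $\widehat S(\lambda)$.

The main result of Slawski and Hein [1, Theorem 2] bounds the sup-norm error for a fixed design and gives conditions for $\widehat S(\lambda)=S$. For the designs studied here it typically needs $\beta_{\min}$ of order at least $s\sigma\sqrt{\log(p)/n}$. The sup-norm results of the journal version [2, Theorems 3 and 4] need the same. The $\ell_1$- and $\ell_2$-bounds in [2, 3, 4, 5] lose at least $\sqrt s$ when applied to a single coordinate. They also rest on restricted eigenvalue, compatibility or null space conditions, which are hard to certify. For instance, the recent explicit restricted isometries of [6] have order $n^{2/3-o(1)}$.

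For the lasso, sup-norm bounds based on coherence alone [7] stop at $s$ of order $\sqrt n$ when $p\ge2n$. Candès and Plan [8] reach nearly linear sparsity on fixed designs with $\beta_{\min}>8\sigma\sqrt{2\log(p)/n}$, by taking both the support and the signs at random. We adopt their random support and their two design parameters. A non-negative target has no random signs, however, and NNLS selects many false variables that depend on the noise. Their joint effect on each coordinate is what has to be controlled. Related universality results for iterative methods on deterministic matrices appear in [9].

We show that NNLS acts, uniformly over coordinates, like one-sided soft thresholding of direct observations of $\beta^*$. It therefore attains the recovery threshold known from the Gaussian sequence model [10, 11]. The result does not contain Theorem 2 of [1], which allows general designs, a fixed support and sub-Gaussian noise. On a class of designs that is easy to check, it replaces the signal condition of that theorem by the optimal one.

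**Outline.** Section 2 introduces the designs. Section 3 states and proves the main theorem and gives examples. Section 4 shows that its constant and its exponent $3/4$ are sharp.

**Notation.** Subscripts select columns, submatrices and subvectors. The norm $\|\cdot\|$ is Euclidean or spectral. Maxima, positive parts, $\succeq$ and the addition of scalars to vectors act entrywise. We put $L=\log p$. A standard normal variable $Z$ has density $\phi$ and upper tail $\bar\Phi$. Constants $c,C$ are universal, and $x\lesssim y$ means $x\le L^Cy$. An event holds with overwhelming probability (w.o.p.) if its probability is at least $1-e^{-cL^2}$.

**Assumptions.** The design is deterministic, $\|X_j\|^2=n$, and $\Sigma=X^\top X/n$. The noise is $N(0,\sigma^2I)$. The $s\ge1$ positive amplitudes of $\beta^*$ are fixed. They occupy the positions $\pi(1),\dots,\pi(s)$, where $\pi$ is a uniform permutation independent of $\varepsilon$.

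## 2 Balanced designs and implicit shrinkage

**Definition 1.** *The design is* balanced *if $\Sigma\mathbf 1=\rho p\mathbf 1$ for some $\rho\in(0,1)$. In this case put*
$$\Gamma=\frac{\Sigma-\rho\mathbf 1\mathbf 1^\top}{1-\rho},\quad A=\Gamma-I,\quad \mu=\max_{j,k}|A_{jk}|,\quad \Lambda=\|\Gamma\|,\quad d=\frac p\Lambda .$$
*It is* transitive *if the permutations that preserve $\Sigma$ act transitively on $\{1,\dots,p\}$.*

Let $\bar X=X\mathbf 1/p$. The vectors $v_j=(X_j-\bar X)/\sqrt{n(1-\rho)}$ have unit length, sum to zero and are orthogonal to $\bar X$. The matrix $V$ with these columns satisfies $V^\top V=\Gamma$. Hence a balanced design is self-regularizing in the sense of [1], with constant $\rho$, and
$$A\mathbf 1=-\mathbf 1,\qquad \|A\|\le\Lambda,\qquad \sum_kA_{jk}^2\le\Lambda,\qquad 1\le d\le\min(n,p). \tag{3}$$
We work in the units
$$\sigma_*=\frac{\sigma}{\sqrt{n(1-\rho)}},\quad b=\frac{\beta^*}{\sigma_*},\quad g=\frac\varepsilon\sigma,\quad z=V^\top g,$$
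and put $\gamma=\rho/(1-\rho)$, $f=\bar X/\|\bar X\|$ and $g_0=f^\top g$. The next statement makes exact, for balanced designs, the link between NNLS and the non-negative lasso described in [2].

**Proposition 1.** *The vector $\widehat\beta=\sigma_*(b+\delta)$ solves (2) if and only if*
$$\delta=\max(-b,\ z-t-A\delta),\qquad t=\gamma\mathbf 1^\top\delta-\sqrt\gamma\,g_0. \tag{4}$$
*In that case $t$ equals the observable quantity $\widehat t=\sqrt\gamma\,f^\top(X\widehat\beta-y)/\sigma$.*

*Proof.* The objective is proportional to $\frac12\|g-V\delta-\sqrt\gamma(\mathbf 1^\top\delta)f\|^2$, whose gradient is $\Gamma\delta-z+t$. The optimality conditions on $\{\delta\succeq-b\}$ are (4). Taking the component of the residual along $f$ gives $t=\widehat t$. □

For $t>0$, the second equation in (4) implies
$$\mathbf 1^\top\delta=t/\gamma+g_0/\sqrt\gamma\ \ge\ -g_0^2/(4t). \tag{5}$$

## 3 Sparse recovery at the optimal signal level

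**Theorem 1.** *There are universal constants $C_0,p_0,c>0$ with the following property. Let $p\ge p_0$, let $X$ be balanced with $\mu\le L^{-C_0}$, and put $\bar s=s+1/\rho$. Under the standing assumptions, suppose that*

*(a) $\bar s\le d^{3/4}L^{-C_0}$, or*

*(b) $X$ is transitive and $\bar s\le d\,L^{-C_0}$.*

*Then the following hold.*

*(i) With probability at least $1-e^{-cL^2}$, the NNLS estimator is unique and*
$$\big\|\widehat\beta-\big(\beta^*+\sigma_*(z-\widehat t\,)\big)_+\big\|_\infty\le\sigma_*/L .$$

*(ii) For $x>0$ put $u_r=\sqrt{2(\log r+x)}+1/L$ and*
$$\widetilde\lambda=\sigma_*(u_p+u_s),\qquad \lambda=\sigma_*(u_p-\widehat t\,)_+ .$$
*With probability at least $1-2e^{-x}-e^{-cL^2}$ we have $\|\widehat\beta-\beta^*\|_\infty\le\widetilde\lambda$. If $\beta_{\min}>\widetilde\lambda$, then on the same event $\widehat S(\lambda)=S$ and $\|\widehat\beta(\lambda)-\beta^*\|_\infty\le\widetilde\lambda$.*

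**Remark.** The bound on $\widehat\beta-\beta^*$ needs no condition on $\beta_{\min}$, and $\lambda$ does not involve $s$.

For comparison, part (i) of [1, Theorem 2] needs $\beta_{\min}>\widehat\tau^{-2}(S)\,\sigma\sqrt{L/n}$. Here $\sqrt n\,\widehat\tau(S)$ is the distance between the span of $X_S$ and the convex hull of the other columns. Averaging over $S$ and over $S^c$, and using Lemma 3 below, gives w.o.p.
$$\widehat\tau^2(S)\le(1-\rho)\Big(\frac1s+\frac1{p-s}\Big)^2\|V_S\mathbf 1\|^2\le\frac{8(1-\rho)}s .$$
Part (ii) of that theorem has a factor of at least $\max_{j\in S}\sum_{k\notin S}|\Sigma_{jk}|\ge\rho p-s$. So if $\rho p\ge2s$ and $\rho$ stays away from $1$, Theorem 1 gains a factor of order at least $s$ over both parts.

The proof needs six lemmas. The constants in them, including the exponents hidden in $\lesssim$, do not depend on $C_0$. We choose $C_0$ last, and then $p_0$. Put
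$$\Delta=1/L,\qquad q=\bar s/p,\qquad \theta=L^7\big(\mu+\sqrt{\bar s/d}\big)\le2L^{7-C_0/2}.$$
Define $2\le t_0\le t_1\le\sqrt{2L}$ by $\bar\Phi(t_0)=L^5q$ and $\bar\Phi(t_1)=1/p$. On $[1,2\sqrt L]$ we have $\bar\Phi\le\phi\lesssim\bar\Phi$, and a shift by $O(\Delta)$ changes either function by a factor $1+o(1)$.

We use Gaussian isoperimetry in the following form: w.o.p., $g$ lies at distance less than $L$ from any given set of probability at least $1/2$. We also use
$$\#\{k:\langle v_k,x\rangle\ge\Delta\}\le2L^2\|x\|^2\qquad\text{for }\|x\|\le3L. \tag{6}$$
Indeed, if the set has $N$ elements, then $N\Delta\le\|x\|(N+\mu N^2)^{1/2}$, while $\mu\|x\|^2\le\Delta^2/2$.

**Lemma 1.** *Let $Y$ have density $\ell\phi$, with $\mathbf E\ell(Z)^2<\infty$ and $(\mathbf E|Y|^r)^{1/r}\le10\sqrt{Lr}$ for all $r\ge1$. Then the covariance matrix of $(\ell(z_k))_{k\le p}$ has norm at most $\mathbf E\ell(Z)^2+CL^2\Lambda$.*

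*Proof.* With the Hermite polynomials $H_r(y)=\mathbf E(y+\mathrm iZ)^r$, the normalized coefficients of $\ell$ are $c_r=\mathbf EH_r(Y)/\sqrt{r!}$. The moment bound gives $c_r^2\le(CL)^r$. The covariance matrix is
$$\operatorname{Var}(\ell(Z))\,I+\sum_{r\ge1}c_r^2A^{\circ r},$$
where $A^{\circ r}$ is the entrywise power. By (3), $\|A\|\le\Lambda$, and for $r\ge2$ the absolute row sums of $A^{\circ r}$ are at most $\mu^{r-2}\Lambda$. Summing over $r$ proves the claim. □

**Lemma 2.** *Let $N(u)=\#\{k:z_k\ge u\}$. For each $u\in[1,2\sqrt L]$, w.o.p.*
$$\tfrac13p\bar\Phi(u)-2L^4\le N(u)\le3p\bar\Phi(u)+2L^4 .$$

*Proof.* By Markov's inequality, $N(u-\Delta)\le3p\bar\Phi(u)$ with probability at least $1/2$. For the lower bound we may assume $p\bar\Phi(u)\ge L^4$. Apply Lemma 1 to $Z$ conditioned on $Z\ge u+\Delta$. It shows that $N(u+\Delta)$, divided by its mean, has variance at most $2L^{-4}+CL^2/d$. So $N(u+\Delta)\ge p\bar\Phi(u)/3$ with probability at least $1/2$. Isoperimetry and (6) give both claims. □

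Call a set $W$ *tame* if $\|A_{WW}\|\le\theta$, and let $T(g)=\{k:\langle v_k,g\rangle\ge t_0-\Delta\}$. This set will contain all false selections. It is not uniformly distributed, so we combine two published results to show that it is tame.

* Chrétien and Darses [12, Theorem 3.1]. Let $\alpha\ge1$, $0<\theta<1$, $\mu\le\theta/(2(1+\alpha)L)$ and $r\le\theta^2d/(4e^2(1+\alpha)L)$. Then a uniform $r$-set is tame with probability at least $1-216p^{-\alpha}$.
* Park and Pham [13, Theorem 1.1]. Let the random set $B$ contain each index independently with probability $q_1$. Let $\mathcal F$ be a non-trivial increasing family with $\mathbf P(B\in\mathcal F)\le1/2$. Then there is a family $\mathcal G$ such that every member of $\mathcal F$ contains a member of $\mathcal G$ and $\sum_{I\in\mathcal G}(q_1/(CL))^{|I|}\le1/2$.

**Lemma 3.** *There is a family of* good *sets, closed under taking subsets, that contains $S$ w.o.p. Every good set $U$ has an event $\Omega_U\subset\mathbb R^n$ of overwhelming probability with the following property. If $g\in\Omega_U$, then $\|z\|_\infty\le L$, and $U\cup T(g')\cup T(g'')\cup J$ is tame whenever $\|g'-g\|,\|g''-g\|\le2L$ and $|J|\le3$.*

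*Proof.* Let $N_0=\lceil40L^4\rceil$, and call $W$ *robust* if $W\cup J$ is tame for all $|J|\le N_0$. Take $q_1=L^7q$, and call $U$ good if $U\cup B$ is robust with probability above $1/2$.

The set $S\cup B$ is exchangeable, and w.o.p. its size is at most $r=\lceil3L^7\bar s\rceil$. Fix $J$ with $|J|=N_0$. A uniform $(r+N_0)$-set contains $J$ with probability at least $p^{-N_0}$. Conditioned on this, it can be coupled to contain $S\cup B\cup J$ whenever $|S\cup B|\le r$. Apply [12] with $\alpha=3N_0$ and sum over $J$. The total is at most $216p^{-N_0}$, so $S\cup B$ is robust w.o.p. By Markov's inequality, $S$ is good w.o.p.

Fix a good $U$. Let $\mathcal F=\{I:U\cup I\text{ is not robust}\}$ and $T^*(g)=\{k:z_k\ge t_0-2\Delta\}$. We claim that $\mathbf P(T^*\in\mathcal F)\le1/2$, and may assume $\mathcal F\neq\emptyset$. Take $\mathcal G$ from [13], and keep only those members that lie in a minimal member of $\mathcal F$. The covering property is preserved.

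Deleting one index from a minimal member of $\mathcal F$ gives a robust set. So minimal members are tame, and hence so is every $I\in\mathcal G$. Bounding the density of $z_I$ through the extreme eigenvalues of $\Gamma_{II}$ gives
$$\mathbf P(I\subset T^*)\le\Big[\sqrt{\tfrac{1+\theta}{1-\theta}}\ \bar\Phi\Big(\frac{t_0-2\Delta}{\sqrt{1+\theta}}\Big)\Big]^{|I|}\le(2L^5q)^{|I|}\le\Big(\frac{q_1}{CL}\Big)^{|I|}.$$
Summing over $\mathcal G$ proves the claim.

By isoperimetry, w.o.p. $g$ is within $L$ of some $g^*$ for which $U\cup T^*(g^*)$ is robust. By (6), each of $T(g')$ and $T(g'')$ has at most $18L^4$ elements outside $T^*(g^*)$. Finally, $\|z\|_\infty\le L$ holds w.o.p. □

**A clipped equation.** Fix a smooth function $\chi$ with $\chi(x)=x$ for $|x|\le\Delta/2$, and with $|\chi|\le\Delta$, $0\le\chi'\le1$ and $|\chi''|\le CL$. For $t\ge t_0$ and a vector $w\succeq0$ with support $U$, consider
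$$\delta=\max\big(-w,\ z-t-\chi(A\delta)\big). \tag{7}$$
The right side is supported on $U\cup T(g)$. If this set is tame, the right side is a $\theta$-contraction on vectors supported there, so (7) has a unique solution $\delta(w,g)$. Otherwise we put $\delta(w,g)=0$. Define
$$m(w,g)=A\delta(w,g),\qquad h(w)=\mathbf E_g\,m(w,g).$$
Our aim is to show that $m(b,g)$ is so small that the clipping is inactive.

In all cases
$$|\delta_k|\le(|z_k|+t+\Delta)\,1\{k\in U\cup T(g)\}. \tag{8}$$
For $t\le t_1$, events of probability $e^{-cL^2}$ therefore contribute $O(p^{-10})$ to the expectations below. We drop such terms.

If $W=U\cup T(g')\cup T(g'')$ is tame, the contraction gives $\|\delta(w,g')-\delta(w,g'')\|\le\frac{\sqrt{1+\theta}}{1-\theta}\|g'-g''\|$. Hence
$$|m_j(w,g')-m_j(w,g'')|\le2\|A_{jW}\|\,\|g'-g''\|. \tag{9}$$
Note that $\|A_{jW}\|\le\theta$ when $W\cup\{j\}$ is tame.

Part (c) of the next lemma is the main point of the proof. Adding a coefficient of any size has the same effect as a moderate shift of the noise.

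**Lemma 4.** *Let $t\in[t_0,t_1]$ and $a>0$, and let $w$ have good support $U$. Put $R_j(U)=\|A_{jU}\|^2+\bar s/d\le2\theta^2$ and $\eta=9L\theta$.*

*(a) W.o.p. $\|m(w,g)-h(w)\|_\infty\le3L\theta$. Also $\operatorname{Var}m_j(w,g)\lesssim R_j(U)$.*

*(b) For $k\notin U$, $\|h(w+ae_k)-h(w)\|_\infty\le\eta$.*

*(c) If $\|h(w)\|_\infty\le\Delta/4$, then*
$$\frac1p\sum_{k\notin U}\big(h_j(w+ae_k)-h_j(w)\big)^2\lesssim\frac1d+1\{a>1\}\frac{R_j(U)}{p\bar\Phi(t)} .$$

*Proof.* (a) W.o.p., $g$ lies in $\Omega_U$ and within $L$ of both sets on which $m_j$ is at most, or at least, its median. By (9), $m_j$ is then within $2L\theta$ of the median, and the upper bound on its distance from the mean follows in the same way. More precisely, isoperimetry at radius $u\le L$ bounds the probability of a deviation above $2u\theta$ by $2e^{-u^2/2}+e^{-cL^2}$, so the mean and the median differ by at most $C\theta$.

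For the variance, multiply $m_j$ by $(1-\operatorname{dist}(g,\Omega_U))_+$. The product is Lipschitz with constant at most $p^2$. By (9), its gradient has norm at most $2\|A_{j,U\cup T(g)}\|$ almost everywhere on $\Omega_U$. Now apply the Gaussian Poincaré inequality and $\mathbf E\|A_{j,T(g)}\|^2\lesssim q\Lambda=\bar s/d$.

(b) On $\Omega_U$, the difference $x=\delta(w+ae_k,g)-\delta(w,g)$ has $|x_k|\le4L$ by (8). The other coordinates of (7) give $\|x\|\le4L+\theta\|x\|$. Thus $|(Ax)_j|\le8L\theta$.

(c) Let $\zeta$ be uniform on $[t+\Delta,t+2\Delta]$ and independent of $g$. Put
$$\tau=a\quad\text{if }a\le1,\qquad\qquad \tau=\min\{a,(\zeta-z_k)_+\}\quad\text{if }a>1 .$$
We claim that, on $\Omega_U$ and the event in (a),
$$m(w+ae_k,g)=m(w,g+\tau v_k)-\tau A_k. \tag{10}$$
Let $\delta'=\delta(w,g+\tau v_k)$ and $\delta''=\delta'-\tau e_k$. Since $\tau\le2L$, (9) shows that $A\delta'$ and $A\delta''$ have sup-norm at most $\Delta/4+9L\theta\le\Delta/2$. So $\chi$ leaves both unchanged. The shift of $g$ adds $\tau e_k+\tau A_k$ to $z$, and the equation for $\delta'$ becomes
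$$\delta''=\max(-w-\tau e_k,\ z-t-A\delta'').$$
If $\tau<a$, then $z_k+\tau\ge t+\Delta$. In coordinate $k$ the second argument is then the larger one, so $\tau$ may be replaced by $a$. In either case uniqueness gives $\delta''=\delta(w+ae_k,g)$, which proves (10).

The shift changes only the component of $g$ along $v_k$. Let $\ell\phi$ be the density of $Y=z_k+\tau$, which does not depend on $k$. Taking expectations in (10) gives
$$h_j(w+ae_k)-h_j(w)=\operatorname{Cov}\big(\ell(z_k),m_j(w,g)\big)-A_{jk}\mathbf E\tau+O(p^{-10}).$$
If $a\le1$, then $\mathbf E\ell(Z)^2=e^{a^2}\le e$. If $a>1$, then $Y$ equals $z_k$, or $\zeta$, or $z_k+a\le t+2\Delta$. Therefore
$$\mathbf E\ell(Z)^2\le\sup\ell\le1+e^{a(t+2\Delta)-a^2/2}+\frac1{\Delta\,\phi(t+2\Delta)}\lesssim\frac1{\bar\Phi(t)} .$$
Lemma 1 applies because $|Y|\le2|z_k|+t+1$. By Bessel's inequality, the sum over $k$ of the squared covariances is at most $(\mathbf E\ell(Z)^2+CL^2\Lambda)\operatorname{Var}m_j$. Part (a) and (3) finish the proof. □

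Let $a_1,\dots,a_s$ be the amplitudes of $b$, and let $s_1$ be the number of them that exceed $1$. Put $\omega_i=1/s+1/s_1$ if $a_i>1$ and $\omega_i=1/s$ otherwise, so that $\sum_i\omega_i\le2$. For $r\le s$ write $b^{(r)}=\sum_{i\le r}a_ie_{\pi(i)}$. The next lemma is a version of Maurey's martingale argument [14] that keeps track of variances.

**Lemma 5.** *Let $G$ be a function with $|G|\le p^2$, and let $0\le R\le2\theta^2$ be an increasing set function. Let $\mathcal D$ be a set that w.o.p. contains all vectors obtained from $b^{(r)}$ by deleting one or two amplitudes. Suppose that for all $w\in\mathcal D$ and all $i$, the differences $D_k=G(w+a_ie_k)-G(w)$, $k\notin\operatorname{supp}w$, satisfy*
$$\max_k|D_k|\lesssim\theta,\qquad\frac1p\sum_kD_k^2\lesssim\omega_iR(\operatorname{supp}w).$$
*Then $\operatorname{Var}G(b^{(r)})\lesssim\mathbf ER(S)+1/p$, and w.o.p. $|G(b^{(r)})-\mathbf EG(b^{(r)})|\lesssim\theta$.*

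*Proof.* Write $G[\pi]$ for $G(b^{(r)})$. Let $\mathbf E_i$ and $\mathbf P_i$ condition on $\pi(1),\dots,\pi(i)$, and put $M_i=\mathbf E_iG[\pi]$. If $l$ is uniform on $\{i,\dots,p\}$ and $\pi'=\pi\circ(i\ l)$, then $M_i-M_{i-1}=\mathbf E_i(G[\pi]-G[\pi'])$.

Let $\mathcal E$ be the event that the hypothesis on $\mathcal D$ fails for $\pi$, or for $\pi$ composed with some transposition. Its complement holds w.o.p.

For $l\ne i$, delete the amplitudes $a_i$ and $a_l$. Restore them, $a_l$ first, once at their positions under $\pi$ and once at their positions under $\pi'$. If $l>r$, omit the steps that involve $a_l$. This writes $G[\pi]-G[\pi']$ as a signed sum of at most four differences $D_k$. Their base vectors are supported in $S$, and they lie in $\mathcal D$ outside $\mathcal E$.

In each difference, condition on $l$ and on the positions of the amplitudes in the base vector. The new position is then uniform on at least $p/2$ free sites. Hence
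$$\mathbf E_{i-1}(M_i-M_{i-1})^2\lesssim(\omega_i+1/p)\,\mathbf E_{i-1}R(S)+p^4\,\mathbf P_{i-1}(\mathcal E),$$
$$|M_i-M_{i-1}|\lesssim\theta+p^2\,\mathbf P_i(\mathcal E).$$
Summing the expectations of the first bound gives the variance.

For the tail, stop the martingale as soon as $\mathbf P_i(\mathcal E)>p^{-8}$. W.o.p. this never happens. Since $\mathbf P_i(\mathcal E)\le p\,\mathbf P_{i-1}(\mathcal E)$, the stopped martingale has increments at most $K\lesssim\theta$ and total conditional variance at most $v\lesssim\theta^2$. Freedman's bound $2\exp(-u^2/(2v+2Ku))$ for a deviation $u$ [15] completes the proof. □

Call $t\in[t_0,t_1]$ *admissible* if $s_1\le L^7p\bar\Phi(t)$.

**Lemma 6.** *For each admissible $t$, w.o.p. $\|m(b,g)\|_\infty\le\Delta/4$.*

*Proof.* We show by induction on $r$ that, w.o.p., both $h(b^{(r)})$ and $m(b^{(r)},g)$ have sup-norm at most $\Delta/16$. We use only that the statement for $r-1$ holds with probability at least $1/2$, so the constants do not deteriorate with $r$. In this proof $b$ means $b^{(r)}$ and $S$ is its support. Put $m=m(b,g)$ and $\bar m=\mathbf Em$, where the expectation is over $(b,g)$.

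**Step 1:** *Fluctuations.* We claim that
$$\|h(b)-\bar m\|_\infty+\|m-\bar m\|_\infty\lesssim\theta\ \text{ w.o.p.},\qquad\operatorname{Var}m_j\lesssim\bar s/d. \tag{11}$$
For $r=0$ this is Lemma 4(a), so let $r\ge1$. By admissibility, the bound in Lemma 4(c) for $a=a_i$ is $\lesssim\omega_iR_j(U)$. Define
$$F(x)=\eta\log\sum_j2\cosh(x_j/\eta),\qquad G(w)=\big(\Delta/8-F(h(w))\big)_+ .$$
We have $\|x\|_\infty\le F(x)\le\|x\|_\infty+2L\eta$. If $\|x'-x\|_\infty\le\eta$, then $|F(x')-F(x)|$ is at most $e^2$ times the average of the $|x'_j-x_j|$ with weights proportional to $\cosh(x_j/\eta)$.

Let $w$ have good support. If $\|h(w)\|_\infty>\Delta/4$, then $G(w)=G(w+a_ie_k)=0$ by Lemma 4(b). Otherwise Lemma 4(b,c) and Jensen's inequality bound the differences of $G$. So Lemma 5 applies with $R=\theta^2$, and w.o.p. $|G(b)-\mathbf EG(b)|\lesssim\theta$.

By the induction hypothesis and Lemma 4(b), $G(b)\ge\Delta/32$ with probability at least $1/3$. Hence w.o.p. $G(b)>0$, which implies $\|h(b)\|_\infty<\Delta/8$.

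By Lemma 4(b), we may now apply Lemma 5 to $h_j$ itself. We take $R=\min(R_j,2\theta^2)$, and let $\mathcal D$ consist of the vectors $w$ with good support and $\|h(w)\|_\infty\le\Delta/4$. Since $\mathbf ER_j(S)\le2\bar s/d$, combining the result with Lemma 4(a) gives (11).

**Step 2:** *The mean under (b).* Write $\mathbf E\delta(b,g)=\nu\mathbf 1+\bar\delta$ with $\bar\delta\perp\mathbf 1$. By (8) and (3),
$$|\nu|\lesssim q,\qquad\bar m=-\nu\mathbf 1+A\bar\delta. \tag{12}$$
The law of $(b,z)$ is invariant under the symmetries of $\Sigma$, and the map $(b,z)\mapsto\delta$ commutes with them. Under (b), therefore, $\bar\delta=0$ and $\|\bar m\|_\infty\lesssim q$.

**Step 3:** *The mean under (a).* We use a leave-one-out comparison, as is done for random designs in [16]. Fix $k$ and put $g^\circ=g-z_kv_k$. Draw a uniform index $l\notin S\cup\{k\}$, and obtain $b^\circ$ from $b$ by moving the entry $b_k$ to position $l$. Then $m_k^\circ=m_k(b^\circ,g^\circ)$ is independent of $(b_k,z_k)$.

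Let $x=\delta(b,g)-\delta(b^\circ,g^\circ)$ and $I=(S\cup T(g)\cup T(g^\circ))\setminus\{k,l\}$. W.o.p., Lemma 3 applies, so that $|x_k|,|x_l|,|z_k|\lesssim1$ and
$$\|x_I\|\le(|z_k|+|x_k|)\|A_{kI}\|+|x_l|\,\|A_{lI}\|+\theta\|x_I\| .$$
Since $A_{kk}=0$, it follows that
$$|m_k-m_k^\circ|\lesssim\|A_{kI}\|^2+\|A_{lI}\|^2+|A_{kl}|\le3\theta .$$
On the same event, $I$ lies in the set of $i\ne k,l$ with $i\in S$ or $\langle v_i,g^\circ\rangle\ge t_0-2\Delta$. Given $(b_k,z_k,l)$, each index belongs to this set with probability $\lesssim q$. Given $(b_k,z_k)$, the index $l$ is uniform among those other than $k$. With $\xi=\bar s/d+d^{-1/2}$, (3) therefore gives
$$\mathbf E|m_k-m_k^\circ|\lesssim\xi,\qquad\mathbf E\big[|m_k-m_k^\circ|\,1\{k\in S\cup T(g)\}\big]\lesssim q\xi. \tag{13}$$
Together with (11), this also gives $\mathbf E(m_k^\circ-\bar m_k)^2\lesssim\xi$.

The function $\Psi(u)=\mathbf E\max(-b_k,z_k-t-\chi(u))$ does not depend on $k$. The first two derivatives of $u\mapsto\mathbf E\max(-a,Z-u)$ are $-\bar\Phi(u-a)$ and $\phi(u-a)$, and $\mathbf P(b_k>0)\le q$. Thus $|\Psi'|,|\Psi''|\lesssim q$.

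Replacing $m_k$ by $m_k^\circ$ in coordinate $k$ of (7) has no effect unless $k\in S\cup T(g)$. By (13), independence, and Taylor's formula at $\bar m_k$,
$$|\mathbf E\delta_k-\mathbf E\Psi(m_k^\circ)|\lesssim q\xi,\qquad|\mathbf E\Psi(m_k^\circ)-\Psi(\bar m_k)|\lesssim q\xi .$$
With (12), this yields
$$\|\bar\delta\|\le\|\mathbf E\delta-\Psi(-\nu)\mathbf 1\|\le L^C\big(q\Lambda\|\bar\delta\|+\sqrt p\,q\xi\big).$$
As $q\Lambda=\bar s/d$, the first term on the right can be absorbed on the left. Therefore
$$\|\bar m\|_\infty\le|\nu|+\sqrt\Lambda\,\|\bar\delta\|\lesssim q+\frac{\bar s}{\sqrt d}\,\xi\lesssim\frac{\bar s}d+\frac{\bar s^2}{d^{3/2}} .$$

In both cases $\|\bar m\|_\infty\lesssim L^{-C_0}$. For large $C_0$, this and (11) close the induction. □

*Proof of Theorem 1.* Consider the grid $\{t_0+i/p:i\ge0\}\cap[t_0,t_1]$. The following hold simultaneously w.o.p.:

* $S$ is good, $g\in\Omega_S$ and $|g_0|\le L$;
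* the bound of Lemma 6 at every admissible grid point;
* the bounds of Lemma 2 at $t_0+2\Delta$, at $t_1-2\Delta$, and at $t-2\Delta$ for every grid point $t$.

We work on this event. Write $\delta_t$ for the solution of (7) with $w=b$. By contraction, $\|\delta_t-\delta_{t'}\|\le2\sqrt p\,|t-t'|$ for all $t,t'\ge t_0$.

**Step 1:** *Finding the level.* By Lemma 2 and (8),
$$\mathbf 1^\top\delta_{t_0}\ge\Delta N(t_0+2\Delta)-2Ls\ge L^3\bar s>t_0/\gamma+g_0/\sqrt\gamma .$$
For large $t$ we have $\delta_t\preceq0$. By continuity, there is a $t^*>t_0$ such that $\delta=\delta_{t^*}$ satisfies the second equation of (4).

**Step 2:** *Removing the clipping.* Let $N^*=N(t^*-2\Delta)$. At most $N^*$ entries of $\delta$ are positive, and each is at most $L$. So (5) gives $\|\delta\|_1\le2LN^*+L^2$.

If $t^*\ge t_1$, then $N^*\le3L^4$, and $\|A\delta\|_\infty\le\mu\|\delta\|_1\le\Delta/2$.

Otherwise let $t$ be the largest grid point not exceeding $t^*$. Then $N^*\le3L^4p\bar\Phi(t)$. Every $k$ with $b_k>1$ and $z_k<t^*-2\Delta$ has $\delta_k\le-\Delta$. Hence
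$$s_1\le N^*+L\|\delta\|_1\le L^7p\bar\Phi(t).$$
So $t$ is admissible, and $\|A\delta\|_\infty\le\Delta/4+2/\sqrt p\le\Delta/2$.

In both cases $\delta$ solves (4), and $t^*=\widehat t$. All minimizers of (2) have the same fitted values and the same gradient. This gradient is strictly positive outside $W=S\cup T(g)$, and $X_W$ is injective because $W$ is tame. The minimizer is therefore unique, and (i) follows from (4).

**Step 3:** *Thresholding.* With probability at least $1-2e^{-x}$,
$$\max_jz_j\le u_p-\Delta,\qquad\min_{j\in S}z_j\ge-u_s+\Delta,\qquad|g_0|\le u_p .$$
If $\widehat t\le u_p$, then (4) gives $0\le\delta_j\le u_p-\widehat t$ for $j\notin S$, and $-u_s-\widehat t\le\delta_j\le u_p$ for $j\in S$. If $\widehat t>u_p$, then $\lambda=0$ and $\delta\preceq0$, and (5) gives $\|\delta\|_1\le u_p/4$. In either case (ii) follows. □

The hypotheses are easy to verify for 0/1 matrices, which we rescale as in the standing assumptions.

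**Example 1: Pooling designs.** Suppose that each column has $D$ ones, $0<D<n$, and that all row sums agree. The design is balanced with $\rho=D/n$. If distinct columns $j,k$ share $o_{jk}$ ones, then $A_{jk}=(o_{jk}/D-\rho)/(1-\rho)$. If $\sigma_2$ is the second singular value of the 0/1 matrix, then $d=pD(1-\rho)/\sigma_2^2$. So case (a) can be checked from the overlaps and one singular value.

**Example 2: Linear codes.** Take a linear code in $\mathbb F_Q^M$ whose projection onto any two coordinates is surjective. Index the columns by codewords and the $n=QM$ rows by pairs $(i,a)$. Put a one where the codeword has symbol $a$ at position $i$. Translation by codewords shows that the design is transitive, and $\rho=1/Q$.

The row Gram matrix has diagonal blocks $(p/Q)I$, and all entries outside these blocks equal $p/Q^2$. Hence $\sigma_2^2=p/Q$ and $d=n(1-1/Q)$.

Polynomials of degree at most $r$, evaluated on all of $\mathbb F_Q$, give the matrices of [17, 18]. Here $n=Q^2$, $p=Q^{r+1}$ and $\mu\le r/(Q-1)$. For fixed $r\ge2$ and large $Q$, Theorem 1 applies to every $s\le n/(3L^{C_0})$.

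Some supports must be excluded. The $Q$ constant polynomials and the $Q$ polynomials $x+a$ have the same column sum, so there is a support of size $\sqrt n$ that cannot be identified.

## 4 Sharpness of the constant and of the exponent

Take $x=\sqrt L$ in Theorem 1. Then thresholded NNLS succeeds with probability tending to one above the level $(1+o(1))\sigma_*(\sqrt{2\log p}+\sqrt{2\log s})$. The usual single-swap argument shows that no method does better.

**Proposition 2.** *Let the design be balanced, with $p\to\infty$, $\mu\to0$ and $s\le p/2$. Let all amplitudes equal $a\sigma_*$, where $0<a\le(1-\epsilon)(\sqrt{2\log p}+\sqrt{2\log s})$ for a fixed $\epsilon>0$. Then every estimator of $S$, even one that knows $a$, $s$ and $\sigma$, is correct with probability tending to zero.*

*Proof.* Since $S$ is uniform, maximum likelihood has the largest probability of success. Exchanging $k\in S$ for $l\notin S$ changes the log-likelihood by $a(z_l-z_k)-a^2(1-A_{kl})$. By Slepian's inequality, applied against an equi-correlated vector with correlation $\mu$,
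$$\max_{l\notin S}z_l-\min_{k\in S}z_k\ge\sqrt{2\log p}+\sqrt{2\log s}-o_{\mathbf P}(\sqrt L).$$
So some exchange increases the likelihood, with probability tending to one. □

Without symmetry, the term $\bar s^2/d^{3/2}$ in the proof of Lemma 6 reflects a real bias of NNLS.

**Proposition 3.** *Fix $\kappa\in(3/4,1)$ and $K\ge10$. For large $p\equiv2\pmod4$ and any $n\ge p$, there is a balanced design with $\rho=\frac12+\frac1{2p}$, $\mu\le L^{-K}$, $d\ge p/2$ and all eigenvalues of $\Sigma$ at least $1/4$, for which the following holds. If $s=\lfloor p^\kappa\rfloor$ and $\beta_{\min}\ge p\sigma_*$, then with probability tending to one*
$$\|\widehat\beta-\beta^*\|_\infty\ge\sigma_*\,s^2p^{-3/2}L^{-3K}.$$

*Proof.* **Step 1:** *The design.* Split the indices into two classes $I_1,I_2$ of size $P=(p-2)/2$ and two special indices $j_+,j_-$. Group $I_2$ into pairs, and let $\alpha=L^{-K}/2$. Define symmetric matrices $B^0,B^1$ whose only non-zero entries are

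* $B^0_{kl}=\alpha$ for partners in $I_2$;
* $B^1_{kl}=-\alpha/(P-2)$ for distinct non-partners in $I_2$;
* $B^1_{j_\pm k}=\pm u_k/(10\sqrt p)$, where $u=\mathbf 1_{I_1}-\mathbf 1_{I_2}$.

Then $B=B^0+B^1$ satisfies $B\mathbf 1=0$ and $\|B\|,\|B^1\|_F\le1/4$. Any design with $\Sigma=\frac12(I+B+\mathbf 1\mathbf 1^\top)$ has the stated parameters.

In this proof we measure $b$ and the error $\delta$ in units of $\sigma\sqrt{2/n}\sim\sigma_*$. As in Proposition 1, we may write
$$\delta=\max(-b,\ z-t^*-B\delta),\qquad t^*=\mathbf 1^\top\delta-g_0, \tag{14}$$
now with $z\sim N(0,I+B)$ and an independent standard normal $g_0$. Using matrix square roots, couple $z$ with $z^0\sim N(0,I+B^0)$ so that $\mathbf E\|z-z^0\|^2\le\|B^1\|_F^2$.

Let $\delta^0(t)$ solve the first equation of (14) with $z^0,t,B^0$ in place of $z,t^*,B$, and with $b=\infty$ on $S$. Let $\mathcal H_i(t)$ be the sum of its entries over $I_i$. Both sums are non-increasing in $t$, because $t$ is a linear penalty on them in two separate convex problems.

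**Step 2:** *The two classes balance at different levels.* In this proof put $q=s/p$ and $\psi(t)=\mathbf E(Z-t)_+$. Choose $t$ so that the mean of an entry in $I_1$ is
$$e_1:=(1-q)\psi(t)-qt=\alpha^2q^2 .$$
Then $t\asymp\sqrt L$, and at this point $\psi\sim qt$, $\bar\Phi\sim qt^2$ and $\phi\sim qt^3$.

Put $r=\sqrt{(1-\alpha)/(1+\alpha)}$. Solving the two-dimensional problem, we find that a pair with two, one or no members in $S$ has expected sum, respectively,
$$\begin{aligned}-2t/(1+\alpha)&=-2t+2\alpha t+O(\alpha^2t),\\ -t+r\psi(rt)&=-t+\psi+\alpha(t\bar\Phi-\psi)+(\tfrac12+o(1))\alpha^2t^2\phi,\\ 2\psi-\mathbf ED&=2\psi-2\alpha\psi\bar\Phi\big(1+(1+o(1))\alpha t^2\big).\end{aligned}$$
Here $D=\min\{x_1,x_2,\frac\alpha{1+\alpha}(x_1+x_2)\}_+$, with $x_i=z^0_i-t$.

To verify the last line, note that for independent coordinates $\mathbf ED=2\alpha\psi\bar\Phi(1+O(\alpha))$. On $[t,3t]^2$, the ratio of the true density to the product density is $1+\alpha z_1^0z_2^0+O(\alpha^2L^2)$, and larger values contribute at most $q^{9-o(1)}$. Under the product law weighted by $D$, the mean of $z_1^0z_2^0$ is $t^2+O(1)$.

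With weights $q^2$, $2q(1-q)$ and $(1-q)^2$, the three lines sum to
$$2e_1-2\alpha\big(q+(1-q)\bar\Phi\big)e_1-(1+o(1))\alpha^2q^2t^5\le-\alpha^2q^2 .$$
The numbers of singletons and pairs of each type are within $O_{\mathbf P}(\sqrt p)$ of their nominal values. Given $S$, the blocks are independent. So both sums fluctuate by $O_{\mathbf P}(\sqrt{pL})=o(p\alpha^2q^2)$, where we use $\kappa>3/4$. With probability tending to one, $\mathcal H_1(t)\ge cp\alpha^2q^2$ and $\mathcal H_2(t)\le-cp\alpha^2q^2$. By monotonicity,
$$\inf_{t'}\max_i|\mathcal H_i(t')|\ge cp\alpha^2q^2. \tag{15}$$

**Step 3:** *Contradiction.* Let $M=2q^2\sqrt p\,L^{-3K}$. With probability tending to one, $\|z\|_\infty$, $|g_0|$ and $\|z-z^0\|$ are at most $M$. Suppose that also $\|\delta\|_\infty\le M$, so that the constraints on $S$ are inactive.

Equation (14) at a non-special index of $S$ gives $t^*=O(M)$, and hence $\mathbf 1^\top\delta=O(M)$. At $j_+$ and $j_-$ it gives $u^\top\delta=O(M\sqrt p)$. So the sums of $\delta$ over $I_1$ and over $I_2$ are both $O(M\sqrt p)$.

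Consequently $(B^1\delta)_k=O(M/\sqrt p)$ on $I_1\cup I_2$. By contraction, $\delta-\delta^0(t^*)$ has Euclidean norm $O(M)$ on that set. Thus $\mathcal H_i(t^*)=O(M\sqrt p)=o(p\alpha^2q^2)$ for $i=1,2$, which contradicts (15). □

Since $n$ and the amplitudes may be arbitrarily large here, a lower bound on the eigenvalues does not by itself give the rate $\sigma\sqrt{\log(p)/n}$. In particular, the bound (4.8) in the arXiv version of [2], which involves only the smallest eigenvalue on the active set, cannot hold in the generality stated there.

**Conclusion.** For balanced incoherent designs, Gaussian noise and random supports, thresholded NNLS reaches the information-theoretic signal level throughout the range of Theorem 1. The sparsity exponent is exactly $3/4$ for the sup-norm bound in general, and it rises to $1$ under transitivity. We have not optimized the powers of $\log p$. The shift in Lemma 4 relies on Gaussian noise, and the sub-Gaussian case remains open.
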